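# Iterated Parallel Rollout: Matching the Best Switching Policy at a Cost Almost Linear in the Schedule Tree

Claude

*Autonomous unpublished manuscript*

***Abstract* -- Chang, Givan, and Chong proved that parallel rollout, computed with exact expectations, does at least as well as the best of $m$ base policies. We raise this benchmark to the best closed-loop policy that switches among the base policies at most $k$ times. The setting is a Markov decision process with horizon $H$, an arbitrary state space, total reward in $[0,1]$, and a one-step simulator. Let $N$ be the number of simulator calls needed to roll out every fixed $k$-switch schedule once, sharing common prefixes. For every $\gamma>0$ we give an online controller that comes within $\varepsilon$ of the benchmark using at most $N^{1+\gamma}(2/\varepsilon)^p$ calls in expectation. The constant $p$ is very large, but it depends only on $\gamma$, not on $m$, $H$, or $k$. Order $N$ calls are necessary when $\varepsilon\le1/4$. In particular, any such process with $m$ actions can be controlled $\varepsilon$-optimally with $m^{(1+\gamma)H}\mathrm{poly}(1/\varepsilon)$ calls.**

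## I. Introduction

When a Markov decision process (MDP) is too large for dynamic programming, simulation can still be used to improve heuristic policies. Rollout (Bertsekas and Castanon, 1999) improves one base policy. Parallel rollout (Chang, Givan, and Chong, 2004) takes a finite set of base policies and, given exact expectations, does no worse than any of them.

Later work has extended this guarantee. Barreto *et al.* (2017) allow approximate values. Hussing *et al.* (2024) compete with policies that follow whichever base policy currently has nearly the highest value. Thakoor *et al.* (2022) improve on policies that switch at independent geometric times. None of these benchmarks optimizes the switching times against the observed state, and Section IV shows that doing so can account for almost the whole reward.

Planning methods do optimize against the state, at a price. Sparse sampling (Kearns, Mansour, and Ng, 1999) uses $(mH/\varepsilon)^{O(H)}$ calls for $m$ actions. Grill, Valko, and Munos (2016) obtain better bounds for favorable instances. Multilevel estimators (Beck *et al.*, 2023; Syed and Wang, 2023) are polynomial in $1/\varepsilon$ but lose a constant factor at each level of nesting. Over $H$ stages with $m$ fixed, that loss is a positive power of the number of action sequences. For optimal stopping, Chen and Goldberg (2018) use $\exp(O(\varepsilon^{-2}))H^{O(1/\varepsilon)}$ samples, and Chen (2021) extends the approach to a limited number of action changes. These last two works are the closest to ours.

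We show that the best closed-loop $k$-switch policy can be matched, for every $k$, at almost the cost of enumerating the open-loop schedules, times a polynomial in $1/\varepsilon$. When $k$ is proportional to $H$, even a constant factor per switch is too much to lose. We avoid that factor with *iterated parallel rollout*, which rolls out all schedules repeatedly and uses the outcomes to lower an upper bound on the value. Its key property is that, at fixed accuracy, the number of nested iterations can be an arbitrarily small fraction of the depth of a sufficiently deep decision tree.

Several ingredients are known. Improving an upper bound by hindsight optimization goes back to Rogers (2007) and Chen and Glasserman (2007); see also Brown, Smith, and Sun (2010) and AmaniHamedani *et al.* (2026). We smooth maxima by log-sum-exp, as in entropy-regularized planning (Grill *et al.*, 2019), and allocate samples as in multilevel Monte Carlo (Giles, 2008). The choice of an iteration in Lemma 3 is in the spirit of the lemma of Pliss (1972). Taking medians and removing bias by Taylor expansion are standard devices.

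Section II defines the model. Section III states the results, then describes and analyzes iterated parallel rollout. Section IV gives two example problems, one of which proves the lower bound, and Section V concludes. Appendix A proves an estimation lemma, and Appendix B treats the case of few switches.

## II. Markov Decision Processes and Switching Policies

The system evolves as $x_{t+1}=f(x_t,u_t,w_t)$ for $0\le t<H$, with independent disturbances $w_t$ and rewards $r(x_t,u_t,w_t)$. The state space $X$ is arbitrary, and all maps are measurable. We write $V_H^\pi(x)$ for the expected total reward of a policy $\pi$. Throughout, we assume:

- The total reward of every trajectory lies in $[0,1]$.
- The controller observes states and rewards.
- A *simulator call* takes a state and a control and returns an independent sample of the next state and reward.

*Cost* means the expected number of simulator calls. A partially observable problem is covered if its information state can be simulated and these assumptions hold for it.

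Let $\Pi$ be a set of $m\ge2$ base policies. A *schedule* is an element of $\Pi^H$, naming the base policy used at each step. Given a nonempty set $\mathcal S$ of schedules, consider controllers that choose each step's base policy from the observed history, so that the realized schedule always lies in $\mathcal S$. Let $V_H^{\mathcal S}(x)$ be their optimal value, and let $N$ be the number of nonempty prefixes of members of $\mathcal S$.

For the schedules with at most $k\le H-1$ switches, we write $V_H^{(k)}$. In this case

$$N=\sum_{i=0}^k m(m-1)^i\binom H{i+1},\qquad V_H^{(k)}\ge V_H^{(0)}=\max_{\pi\in\Pi}V_H^\pi. \tag{1}$$

We make all decisions binary. After each prefix, designate one allowed base policy as the default and offer the others one at a time. The default is used if all offers are declined. A *position* $z$ records the prefix, the state, the reward collected, and the progress through the offers. There are three kinds.

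- At a *fork*, declining leads to a position $z^+$ and accepting leads to $z^-$. No simulation is needed, and $V(z)=\max\{V(z^+),V(z^-)\}$.
- At a *move*, the chosen base policy is applied for one step, giving a random position $z'$. Here $V(z)=EV(z')$.
- At a *final* position, $V(z)$ is the collected reward $g(z)$.

At the initial position, $V$ equals $V_H^{\mathcal S}(x)$. Let $n(z)$ count the moves in the decision tree rooted at $z$. It equals $n(z^+)+n(z^-)$ at a fork, $1+n(z')$ at a move, and $0$ at a final position. Initially it equals $N$.

Let $T$ be the largest number of forks on a path, and $R$ the largest number of accepted offers on a path. For $k$-switch schedules we take the current base policy as the default, so $T\le(m-1)H$ and $R\le k+1$.

## III. Parallel Rollout and Iterated Parallel Rollout

### A. From the Best Base Policy to the Best Switching Policy

Theorem 1 of Chang *et al.* (2004) states that exact parallel rollout has value at least $V_H^{(0)}$. Our main result uses finitely many samples, at the price of an additive $\varepsilon$, and holds for every $k$.

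**Theorem 1:** *For every $\gamma>0$ there is a constant $p$, depending only on $\gamma$, with the following property. Under the assumptions of Section II, for all $m\ge2$, $0\le k<H$, and $\varepsilon\in(0,1]$, there is a randomized online controller $\hat\pi$ with*

$$V_H^{\hat\pi}(x)\ge V_H^{(k)}(x)-\varepsilon\quad\text{for all }x\in X,$$

*whose total cost over the $H$ steps is at most $N^{1+\gamma}(2/\varepsilon)^p$.*

If $\Pi$ consists of the $m$ constant-action policies and $k=H-1$, the benchmark is the optimal value of the MDP, and $N\le2m^H$.

Theorem 1 follows from two bounds. Both hold under the assumptions of Section II, for any schedule set $\mathcal S$ and any $\varepsilon\in(0,1]$.

**Theorem 2:** *For every $\gamma>0$ there is $p=p(\gamma)$ such that an online controller attains $V_H^{\mathcal S}-\varepsilon$ at cost at most $N\,2^{\gamma T}(2/\varepsilon)^p$.*

**Theorem 3:** *There is an absolute constant $C$ such that, for every $\gamma\in(0,1]$, an online controller attains $V_H^{\mathcal S}-\varepsilon$ at cost at most $N^{1+\gamma}(2^{R+1}/\varepsilon)^{C/\gamma}$.*

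We prove Theorem 2 in this section and Theorem 3 in Appendix B.

**Proof of Theorem 1:** Assume $\gamma\le1$, and put $\lambda=(m-1)H/(k+1)$ and $\lambda_0=2^{2C/\gamma^2}$. The last term of the sum in (1) gives $N\ge\lambda^{k+1}$. Every prefix of length $k+1$ is allowed, so also $N\ge2^{k+1}$.

If $\lambda\ge\lambda_0$, then $2^{(R+1)C/\gamma}\le\lambda^{\gamma(k+1)}\le N^\gamma$, and Theorem 3 gives cost $N^{1+2\gamma}\varepsilon^{-C/\gamma}$. Otherwise $T\le\lambda_0\log_2N$, and we apply Theorem 2 with $\gamma/\lambda_0$. Replacing $\gamma$ by $\gamma/2$ finishes the proof. **Q.E.D.**

### B. Sampling to Lower an Upper Bound by "Iterated Parallel Rollout"

Fix an integer $L\ge2$ and set

$$b=\lceil2(L+1)e^{2L}\rceil,\qquad d=\lceil28b/L\rceil,\qquad \zeta=1/(3bLd).$$

The *height* $t(z)$ is $T$ minus the number of forks passed before $z$. The *block* of $z$ is $i(z)=\lceil t(z)/b\rceil$. Iterations $\ell=0,1,\dots$ are grouped into *phases* of length $d$, and the *temperature* is

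$$\tau_\ell(z)=2^{\,2i(z)-\lfloor\ell/d\rfloor}.$$

We will define random decrements $D_\ell(z)\in[0,2L\tau_\ell(z)]$. They determine the deterministic functions

$$W_0(z)=1+3\sum_{s=1}^{t(z)}4^{\lceil s/b\rceil},\qquad W_{\ell+1}(z)=W_\ell(z)-ED_\ell(z). \tag{2}$$

For an integer $M$ fixed below, an unbiased estimate of $W_\ell(z)$ is

$$\hat W_\ell(z)=W_0(z)-\sum_{s=1}^{\ell}\big(\text{mean of }M8^s\text{ independent copies of }D_{\ell-s}(z)\big). \tag{3}$$

At a fork, with $\tau=\tau_\ell(z)$, define the *weights* $q_\pm$ and the *slack* $\delta$ by

$$q_\pm=\frac{e^{W_\ell(z^\pm)/\tau}}{e^{W_\ell(z^+)/\tau}+e^{W_\ell(z^-)/\tau}},\qquad
\delta=\frac{W_\ell(z)}{\tau}-\ln\sum_\pm e^{W_\ell(z^\pm)/\tau}. \tag{4}$$

The following lemma is proved in Appendix A.

**Lemma 1:** *There are integers $M=O(L^3)$ and $J=O(L)$ with the following properties. The variance of $\hat W_\ell(z)$ is at most $\tau_\ell(z)^2$. At a fork, $J$ independent copies of each of $\hat W_\ell(z)$, $\hat W_\ell(z^+)$, and $\hat W_\ell(z^-)$ determine a number $\hat\delta$, a probability vector $(\hat q_+,\hat q_-)$, and an event $G$ with $P(G)\ge1-\zeta$. Writing $Y=(\hat q_+-q_+)/(q_+q_-)$, we have*

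$$|\hat\delta-\delta|\le1\ \text{ and }\ |Y|\le\tfrac12\ \text{ on }G,\qquad |E[Y1_G]|\le\zeta.$$

Figure 1 completes the definition. Every call uses fresh randomness. The recursion is well founded because (3) involves only earlier iterations. At a final position the decrements are deterministic, so $W_\ell$ is known exactly there.

```
D(l, z):                          /* tau = temperature of z at iteration l */
  if z is final then return min(2*L*tau, W_l(z) - g(z));
  if z is a move then simulate z'; return D(l, z');
  /* z is a fork: roll out both branches */
  compute deltahat, qhat[+], qhat[-] as in Lemma 1;
  kappa = max(deltahat - 3, 0);
  D[+] = D(l, z+)/tau;   D[-] = D(l, z-)/tau;
  s = -(1/2)*ln( qhat[+]*exp(-2*D[+]) + qhat[-]*exp(-2*D[-]) );
  return tau*min(2*L, kappa + s);
```

Figure 1: Sampling the decrement $D_\ell(z)$.

### C. Analysis of Iterated Parallel Rollout

We first show that the decrements never take $W_\ell$ below the true value.

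**Lemma 2:** *$W_\ell(z)\ge V(z)$ for all $\ell$ and $z$.*

**Proof:** Fix a fork and an iteration, and choose units in which $\tau=1$. Let $D_\pm$ be the two sampled decrements, and put

$$s_0=-\ln\sum_\pm q_\pm e^{-D_\pm},\qquad y_\pm=e^{s_0-D_\pm},\qquad \mu=\sum_\pm q_\pm y_\pm^2.$$

Since $\sum q_\pm y_\pm=1$, we have $q_+q_-(y_+-y_-)^2=\mu-1$. By Cauchy–Schwarz, $q_+q_-(y_++y_-)^2\le\mu$. Hence $c=q_+q_-(y_+^2-y_-^2)/\mu$ satisfies

$$c^2\le(\mu-1)/\mu\le\min\{1,\ln\mu\}.$$

On $G$, the inequality $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$ gives

$$\ln\sum_\pm\hat q_\pm y_\pm^2=\ln\mu+\ln(1+cY)\ge cY.$$

Thus, on $G$, the quantities in Figure 1 satisfy $s\le s_0-cY/2$ and $\kappa\le\max\{\delta-2,0\}$. Off $G$, the decrement is at most $2L$. Since $s_0\ge0$ and $c$ is independent of $(Y,G)$,

$$ED_\ell(z)\le\max\{\delta-2,0\}+Es_0+3L\zeta.$$

The quantity $s_0$ is concave in $(D_+,D_-)$, so Jensen's inequality gives

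$$Es_0\le\ln\sum_\pm e^{W_\ell(z^\pm)}-\ln\sum_\pm e^{W_{\ell+1}(z^\pm)}.$$

The slack of $W_{\ell+1}$, measured at the same temperature, is therefore at least $\min\{\delta,2\}-3L\zeta$.

The initial slack is $3-\ln2\ge2$. If a phase begins with slack at least $2$, the slack stays at least $2-3Ld\zeta\ge1$ through that phase. Halving the temperature does not increase $\tau\ln\sum e^{W(z^\pm)/\tau}$, so the next phase again begins with slack at least $2$.

It follows that $W_\ell(z)\ge\max_\pm W_\ell(z^\pm)$ at every fork. By construction, $W_\ell(z)=EW_\ell(z')$ at moves and $W_\ell\ge g$ at final positions. Backward induction gives the claim. **Q.E.D.**

The next lemma is the main step. A phase has only about $28b/L$ iterations, yet it halves the error bound on a block of $b$ forks.

**Lemma 3:** *For every $j\ge0$ and every position $z$ in block $i$,*

$$W_{jd}(z)-V(z)\le28b\,2^{2i-j}.$$

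**Proof:** We use induction on $j$. The case $j=0$ follows from (2). Fix $j$ and $i$, choose units in which $2^{2i-j}=1$, and renumber the iterations of phase $j$ from $0$.

The errors $e_\ell=W_\ell-V$ are nonnegative and nonincreasing in $\ell$. By hypothesis, $e_0\le28b\le Ld$ on block $i$, and $e_0\le7b$ on block $i-1$. We must show that $e_d\le14b$ on block $i$. Define

$$\Psi(z)=\max_{0\le\ell\le d}\big[e_\ell(z)-L(d-\ell)\big]-6\big(t(z)-(i-1)b\big).$$

Call a position an *endpoint* if it is a final position in block $i$ or a first position reached in block $i-1$. Then $\Psi\le7b$ at endpoints. For the second kind this follows from $e_0\le7b$. For the first kind, $e_\ell=\max\{e_0-2L\ell,0\}\le L(d-\ell)$.

Let $z$ be a position in block $i$ that is not final. In the maximum defining $\Psi(z)$, the term with index $0$ is nonpositive and the term with index $d$ is nonnegative. So the maximum is attained at some index $\ell+1\ge1$. Comparing that term with the preceding one gives

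$$ED_\ell(z)=e_\ell(z)-e_{\ell+1}(z)\le L. \tag{5}$$

With this $\ell$ fixed, run the following random walk from $z$. At a move, take the random transition. At a fork, draw $(\kappa,\hat q)$ as in Figure 1. The walk is *killed* there with probability $1-e^{-2\kappa}$, and otherwise passes to $z^\pm$ with probability $\hat q_\pm$. Let $\bar z$ be the position where it is killed or first reaches an endpoint.

*The walk has a fixed chance of reaching an endpoint.* At each fork of the block, Figure 1 gives

$$e^{-2D_\ell}-e^{-4L}\le e^{-2\kappa}\sum_\pm\hat q_\pm\big(e^{-2D_\pm}-e^{-4L}\big).$$

Take expectations and use backward induction from the endpoints. The probability of reaching an endpoint is at least $Ee^{-2D_\ell(z)}-e^{-4L}$. By (5) and Jensen's inequality, this is at least $e^{-2L}/2$.

*The error drops little along the walk.* At a move, $e_\ell$ is preserved in expectation. At a fork $y$, (4) gives $W_\ell(y)-W_\ell(y^\pm)=\delta+\ln(1/q_\pm)$, while $V(y)\ge V(y^\pm)$. On $G$ we have $\delta\le\kappa+4$ and $\hat q_\pm\le\frac32q_\pm$, so $\sum\hat q_\pm\ln(1/q_\pm)\le\frac32\ln2$. Therefore

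$$e_\ell(y)\le\sum_\pm\hat q_\pm e_\ell(y^\pm)+6+\kappa+Ld\,1_{G^c}.$$

Sum this over the forks that the walk passes. Since $\kappa e^{-2\kappa}\le\frac12(1-e^{-2\kappa})$ and the walk is killed at most once, the terms $\kappa$ contribute at most $1/2$ in expectation. The last terms contribute at most $bLd\zeta=1/3$. Hence

$$e_\ell(z)\le E\big[e_\ell(\bar z)+6(t(z)-t(\bar z))\big]+1.$$

The maximum in $\Psi(z)$ is attained at $\ell+1$, and $e_{\ell+1}\le e_\ell$. It follows that

$$\Psi(z)\le E\Psi(\bar z)+L+1. \tag{6}$$

Let $\Psi^*$ be the supremum of $\Psi$ on block $i$, which is finite. If $\Psi^*>7b$, then (6) and the endpoint probability give

$$\Psi^*\le\Psi^*-\tfrac12e^{-2L}(\Psi^*-7b)+L+1.$$

In either case $\Psi^*\le7b+2(L+1)e^{2L}\le8b$. Thus $e_d\le\Psi^*+6b\le14b$. **Q.E.D.**

**Proof of Theorem 2:** Let $c_\ell(z)$ be the cost of sampling $D_\ell(z)$. At a move it is $1+c_\ell(z')$. At a fork,

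$$c_\ell(z)\le c_\ell(z^+)+c_\ell(z^-)+JM\sum_{s=1}^{\ell}8^s\big[c_{\ell-s}(z)+c_{\ell-s}(z^+)+c_{\ell-s}(z^-)\big].$$

Choose $\Lambda=O(L^5)$ with $3JM\sum_{s\ge1}(8/\Lambda)^s\le1/L$. Induction on $\ell$, and then backward over the tree, gives

$$c_\ell(z)\le n(z)(1+1/L)^{t(z)}\Lambda^\ell.$$

So $\hat W_\ell(z)$ costs at most $n(z)e^{T/L}\Lambda^\ell$.

Given $\eta\in(0,1]$, take $j=2\lceil T/b\rceil+\lceil\log_2(29b/\eta)\rceil$. By Lemmas 1–3, $\hat W_{jd}(z)$ estimates $V(z)$ with root-mean-square error at most $\eta$. Since $d/b\le29/L$, its cost is at most

$$n(z)\exp\!\Big(\frac{T(1+58\ln\Lambda)}{L}\Big)(2/\eta)^{p_L},$$

where $p_L$ depends only on $L$. As $\ln\Lambda=O(\ln L)$, we can choose $L=L(\gamma)$ to make the exponential factor at most $2^{\gamma T/2}$.

At each fork it meets, the controller estimates both successors with $\eta=\varepsilon/(2T)$ and takes the one with the larger estimate. It loses at most $\varepsilon/T$ per fork in expectation. The extra factors are polynomial in $T$, so they are bounded by $2^{\gamma T/2}$ times a constant depending on $\gamma$. Increasing $p$ absorbs that constant. **Q.E.D.**

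## IV. Example Problems

### A. A Waiting Problem

Theorem 1 cannot be obtained by handing all $k$-switch schedules to ordinary parallel rollout. Let $H\ge4$, and let the two base policies be "wait" and "take". Taking ends all further reward.

At time $0$, taking pays $3/(H-1)$. After that, it pays $1$ if a visible prize is present and $0$ otherwise. The prize is present at exactly one time, which is uniform on $\{1,\dots,H-1\}$ and is not announced in advance. Switching when the prize appears shows that $V_H^{(1)}=1$.

Parallel rollout values an action by its reward plus the expected value of the best base policy at the next state. Even with every fixed schedule as a base policy, it values waiting at time $0$ at

$$\frac1{H-1}+\frac{H-2}{H-1}\cdot\frac1{H-2}=\frac2{H-1}.$$

It therefore takes at once and earns only $3/(H-1)$.

### B. A Search Problem

**Theorem 4:** *Fix $m\ge2$ and $0\le k<H$. A controller that attains $V_H^{(k)}-\varepsilon$ on every MDP satisfying the assumptions of Section II has cost at least $(1-\varepsilon)N-H\ge(\frac12-\varepsilon)N$ on some deterministic MDP.*

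**Proof:** Let the state be the sequence of actions taken, and let base policy $i$ always take action $i$. For each allowed nonempty prefix, consider the MDP that pays $1$ on the transition completing that prefix and nothing elsewhere. The controller must execute this transition with probability at least $1-\varepsilon$.

Until the transition is simulated or executed, the controller behaves exactly as it does when all rewards are zero. In the zero-reward MDP it therefore simulates or executes each of the $N$ transitions with probability at least $1-\varepsilon$. It executes only $H$ transitions, and $N\ge mH\ge2H$. **Q.E.D.**

## V. Conclusion

For bounded total reward and fixed $\varepsilon<1/2$, matching the best closed-loop $k$-switch policy within $\varepsilon$ has worst-case simulation cost $N^{1+o(1)}$, uniformly in $m$, $H$, and $k$. The benchmark of parallel rollout is the case $k=0$.

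This is a complexity result, and we do not claim that the controllers are practical. Our proof gives a constant $p$ that is doubly exponential in $1/\gamma^2$, and $N$ itself grows exponentially with $k$. We also leave open whether the bound of Theorem 1 holds for every schedule set. For general sets we have only Theorems 2 and 3.

## APPENDIX A: Estimating the Weights and the Slack

**Proof of Lemma 1:** Choose units in which $\tau_\ell(z)=1$. At $z$ and its successors, $D_{\ell-s}$ lies in $[0,2L2^s]$. By (3), each estimate $\hat W_\ell$ has variance at most $L^2/M$, and Hoeffding's inequality gives

$$P(|\hat W_\ell-W_\ell|>v)\le2\exp(-Mv^2/2L^2). \tag{7}$$

Choose $J=O(L)$ with $20^{1-J}\le\zeta/2$. Let $G$ be the event that all $3J$ estimates are within $1/80$ of their means. Obtain $\hat\delta$ by substituting one estimate of each value into (4). Then $|\hat\delta-\delta|\le1$ on $G$.

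Put $x=W_\ell(z^+)-W_\ell(z^-)$, and let $Z_0,\dots,Z_{J-1}$ be the corresponding differences of estimates. Conditionally on $G$, they remain independent, lie within $1/40$ of $x$, and have a common mean $x'$. Since $\ln(1/\zeta)=O(L)$, (7) and its integral over $v$ show that $M=O(L^3)$ suffices for $P(G)\ge1-\zeta$ and $|x'-x|\le\zeta/4$.

Let $\varphi(v)=1/(1+e^{-v})$, so that $q_+=\varphi(x)$ and $q_+q_-=\varphi'(x)$. Define $\hat q_+$ by clipping to $[0,1]$ the sum

$$\sum_{s=0}^{J-1}\frac{\varphi^{(s)}(Z_0)}{s!}\prod_{i=1}^s(Z_i-Z_0), \tag{8}$$

and put $\hat q_-=1-\hat q_+$.

We have $\varphi'(v)=1/(4\cosh^2(v/2))$. For real $v$ and complex $|u|\le1$, this gives $|\varphi'(v+u)|\le e\,\varphi'(v)/\cos^2(1/2)\le4\varphi'(v)$. Cauchy's estimate then yields $|\varphi^{(s)}(v)|/s!\le4\varphi'(v)$ for $s\ge1$. Also $\varphi'(v)\le e^{|v-x|}\varphi'(x)$.

On $G$, the sum (8) therefore differs from $\varphi(x)$ by at most $e^{1/40}(1/40+4/19)\varphi'(x)<\varphi'(x)/2$. So no clipping occurs, and $|Y|\le1/2$.

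Given $G$ and $Z_0$, the mean of (8) is the Taylor polynomial of $\varphi$ about $Z_0$, evaluated at $x'$. It differs from $\varphi(x')$ by at most $20^{1-J}\varphi'(x)$. Finally, $|\varphi(x')-\varphi(x)|\le\zeta\varphi'(x)/2$. Hence $|E[Y1_G]|\le\zeta$. **Q.E.D.**

## APPENDIX B: Analysis for Few Switches

Notation other than that of Section II is local to this appendix. *Error* means root-mean-square error, and constants in $O(\cdot)$ are absolute.

### A. Reduction to Stopping Problems

Fix a position $z_*$ with $n(z_*)\ge1$. Declining every offer produces a Markov chain $(z_t)$. Let stopping at a fork pay $g(z):=V(z^-)$. Then $V$ is the optimal stopping value of this chain. Give each fork the weight $\omega(z)=n(z^-)/n(z_*)$. The weights on a trajectory sum to at most $1$.

A *coin* is a randomized procedure that, at a given position, either fires or does not. It never fires at a move, always fires at a final position, and uses fresh randomness for every toss. Its *stopping time* is the first time it fires.

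**Lemma 4:** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $\gamma\in(0,1]$, $p=C_0/\gamma$, and $B\ge n(z_*)$. Suppose that, for all $\eta\in(0,1]$, the payoff at each fork can be estimated with error $\eta$ at cost $B\omega^{1+\gamma}\eta^{-p}$. Then, for all such $\eta$, cost $C_1^pB\eta^{-p}$ suffices to estimate $V(z_*)$ with error $\eta$, and also to stop with expected payoff at least $V(z_*)-\eta$.*

**Proof of Theorem 3:** Suppose that at most $i$ more offers can be accepted from $z$. Then $V(z)$ can be estimated with error $\eta$ at cost $C_1^{p(i+1)}n(z)^{1+\gamma}\eta^{-p}$. This follows by induction on $i$, using Lemma 4 with $B=C_1^{pi}n(z)^{1+\gamma}$.

The controller uses the stopping rule of Lemma 4 with $\eta=\varepsilon/(R+1)$ and restarts after each acceptance. It loses at most $\varepsilon$, and its cost is at most $(R+1)^{p+1}C_1^{p(R+1)}N^{1+\gamma}\varepsilon^{-p}$. **Q.E.D.**

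### B. Accuracy Levels

Put $a(z)=V(z)-V(z^+)$ at forks and $a(z)=0$ elsewhere. Let $A_t=\sum_{s<t}a(z_s)$. For every stopping time $\sigma$, we have $EA_\sigma=V(z_0)-EV(z_\sigma)$.

For a function $\kappa\ge0$, let $\|\kappa\|_\beta$ be the least $c$ such that

$$E\sum_{t\le\sigma}\kappa(z_t)\le c\,(1+EA_\sigma/\beta) \tag{9}$$

for all starting positions and stopping times. Conditioning on the auxiliary randomness extends (9) to randomized stopping times. Decreasing $\beta$ can only decrease this norm.

Let $K=100$ and $\beta_j=K^{-j}$. *Level $j$* consists of a coin $\mathsf P_j$ and estimators $\mathsf F_j,\mathsf U_j$. Its *doubled coin* fires if either of two tosses of $\mathsf P_j$ does. Write $h_j$ and $\rho_j$ for the firing probability and stopping time of the doubled coin. From every position we require:

1. Stopping by $\mathsf P_j$ pays at least $V-\beta_j$ in expectation.
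2. $\|h_j\|_{\beta_j}\le10$.
3. $\mathsf F_j$ estimates $V$ with error at most $\beta_j$. Its mean is denoted $F_j$.
4. $\mathsf U_j(z_0)$ has mean $U_j(z_0):=EF_j(z_{\rho_j})$ and variance at most $\beta_j^2$.

Let $c_j$ bound the cost of both estimators and the $\|\cdot\|_{\beta_j}$ norm of the doubled coin's cost per toss. At level $0$, the coin fires only at final positions, $\mathsf F_0=\mathsf U_0=0$, and $c_0=0$.

Omitting the index $j$, these properties imply

$$EA_\rho\le\beta,\qquad |U-V|\le2\beta,\qquad EA_\rho^2\le3\beta^2. \tag{10}$$

The first two bounds are immediate. The third needs only property 1. Let $\bar h$ and $\bar\rho\ge\rho$ belong to the first of the two tosses. Then $EA_{\bar\rho}\le\beta$ from every position, so $(1-\bar h)a\le\beta$. Hence

$$E\sum_{t<\rho}a(z_t)^2=E\sum_{t\le\rho}\big((1-\bar h)^2a^2\big)(z_t)\le\beta EA_{\bar\rho}\le\beta^2.$$

By the Markov property, the cross terms of $A_\rho^2$ contribute at most $2\beta^2$.

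**Lemma 5:** *Suppose level $i$ is available. Let $\sigma$ be the stopping time of a coin, with $EA_\sigma^2\le3\beta_i^2$ from every position. Let $\mathsf Y$ estimate $V$ with error $O(\beta_i)$ at forks and final positions. Then $E\mathsf Y(z_\sigma)$ has an unbiased estimator of variance $O(\beta_i^2)$. It uses one run to $\sigma$, one call of $\mathsf Y$, and additional cost $O(c_i)$.*

**Proof:** Let $I_t$ indicate the firing of independent tosses of the level-$i$ doubled coin. Use

$$\mathsf U_i(z_0)+\mathsf Y(z_\sigma)-\mathsf U_i(z_\sigma)-\sum_{t<\sigma}I_t\big[\mathsf F_i(z_t)-\mathsf U_i(z_t^+)\big].$$

This is unbiased because $U_i$ is preserved in expectation at moves, while at forks $U_i(z)-U_i(z^+)=h_i(z)(F_i(z)-U_i(z^+))$.

Put $I=\sum_{t<\sigma}I_t$. Property 2 gives $EI\le28$ from every position, so $EI^2=O(1)$ by the Markov property. The estimator differs from $V(z_0)$ by a term of size at most $A_\sigma$ and by $2I+3$ estimation errors. Given the trajectory and the tosses, each of these errors is $O(\beta_i)$. Minkowski's inequality bounds the variance, and (9) bounds the cost. **Q.E.D.**

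### C. Thinning the Forks

Fix $j\ge1$ and assume that all lower levels are available. Put $\delta=\beta_j$, $\alpha=\lceil32/\gamma\rceil$, and $\Theta=K^5$, and assume $p\ge15$.

**Lemma 6:** *There is a coin $\mathsf S$ that includes a toss of the level-$(j-1)$ doubled coin and fires whenever that toss does. Let $s$ be its firing probability and $\kappa$ its cost per toss. Let $\tilde V$ be the optimal value, before the current toss, when stopping is permitted only where $\mathsf S$ fires. Then*

$$\tilde V\ge V-\delta/4,\qquad \|s\|_{K\delta}\le\Theta,\qquad
\|\kappa\|_{K\delta}\le3\sum_{l=1}^jK^{(4\alpha+19)l}c_{j-l}+O(1)^pB\delta^{-p}.$$

**Proof:** *Payoff estimates.* A toss at a fork uses a single estimate $\hat g$, drawn only when first needed. It is the median of $2q-1$ estimates with error $\delta/(4K)$, where $q$ is the least positive integer with $4^{-q}\le\omega$. At final positions, $\hat g=g$.

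For $v\ge1$, Chebyshev's inequality gives $P(|\hat g-g|>v\delta/K)\le(2v)^{-2q}\le\omega/v^2$. Regard $\hat g$ as drawn at every fork of a trajectory. Then $\xi=\max|\hat g-g|$ satisfies $E\xi\le2\delta/K$. Since $2q-1\le\log_2(2/\omega)\le(3/\gamma)\omega^{-\gamma/2}$, drawing $\hat g$ costs at most

$$(3/\gamma)B\,\omega^{1+\gamma/2}(4K/\delta)^p. \tag{11}$$

*Construction.* We define a coin for each *stage* $l=j,\lceil j/2\rceil,\dots,1$, repeatedly halving and rounding up. Before the first stage, every fork fires.

At stage $l$, put $\nu=K^l$ and $\beta=\nu\delta=\beta_{j-l}$, and use the objects of level $j-l$. An *alarm* is a firing of that level's doubled coin. A fork is *light* if $\omega<K^{-\alpha(l-1)}$.

To *draw a label* at $z$, toss the preceding stage's coin. If it fires and $z$ is a light fork, compute $\hat X=\hat g-\hat U$, where $\hat U$ is the mean of $\nu^{2\alpha+4}$ copies of $\mathsf U(z)$. If $|\hat X|\le3\beta$, the label is $\lfloor\nu\hat X/\delta\rfloor$. In every other case there is no label. There are at most $7\nu^2$ possible labels.

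A *trial* from a labeled fork first tosses for an alarm there. It then simulates onward, at each new position drawing a label and then tossing for an alarm. It ends at the first alarm or the first repetition of the original label.

The stage coin begins by drawing a label. At a fork that is not light, it fires if the preceding coin did. At a light fork, it fires if there is a label and at least one of $\nu^2$ independent trials ends in an alarm. Finally, $\mathsf S$ fires if the last stage does or an independent level-$(j-1)$ doubled coin does.

*Number of firings and cost.* Fix a stopping time $\sigma$. Draw labels and alarms along the actual trajectory, and let $\rho$ be the first alarm at or after $\sigma$. The actual continuation from a labeled fork has the law of a trial, so it can replace each trial when we compute expectations.

Fix a label. Its occurrences up to $\sigma$ whose continuations end in an alarm are assigned distinct alarms, all but at most one of them before $\sigma$. By property 2, their expected number is at most $11(1+EA_\sigma/\beta)$. Summing over labels and trials, the stage's firing probability has $\|\cdot\|_\beta$ norm at most

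$$1+K^{\alpha(l-1)}+77\nu^4\le\nu^\alpha. \tag{12}$$

The first two terms count the final position and the forks that are not light. Taking $l=1$ on the left side and adding $10$ gives $\|s\|_{K\delta}\le\Theta$.

For a fixed label, the continuations use each label draw, alarm toss, and transition up to $\rho$ at most once. Also $EA_\rho\le EA_\sigma+\beta$. So the trials multiply the cost norm of these operations by at most $1+14\nu^4\le\nu^5$.

The preceding stage has index at most $2l$, so by (12) its firing probability has norm at most $\nu^{2\alpha}$. At the first stage this bound is not needed, because $\hat U=0$ is exact and free. If $\kappa_{\rm old}$ and $\kappa_{\rm new}$ are the costs of consecutive stage coins, then (11) gives

$$\|\kappa_{\rm new}\|_\beta\le\nu^5\Big(\|\kappa_{\rm old}\|_\beta+2\nu^{4\alpha+4}c_{j-l}+B+\tfrac3\gamma B(4K/\delta)^pK^{-16(l-1)}\Big).$$

The indices of stage $l$ and all later stages sum to at most $3l$. The terms introduced at stage $l$ are therefore multiplied by at most $K^{15l}$ in total. Summing over $l$ and adding $c_{j-1}$ proves the cost bound.

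*Value.* Start with an optimal stopping time $\tau$, marked *alive*. At each stage we either keep it, delay it to a firing of that stage's coin, or mark it *dead* at some time no earlier. Its score is

$$\Gamma=\hat g(z_\tau)\ \text{ if alive},\qquad \Gamma=V(z_\tau)-K\delta+2\xi\ \text{ if dead}.$$

Initially $E\Gamma\ge V(z_0)-E\xi$. A stage makes no change unless $\tau$ is alive at a light fork.

In that case let $\rho$ be the first alarm at or after $\tau$, and let $e^*$ be the largest $|\hat U-U|$ among the estimates computed on $[\tau,\rho]$. At the first stage $e^*=0$. At later stages, the expected number of these estimates is at most $1+2\nu^{2\alpha}$, and each has variance at most $\delta^2\nu^{-2\alpha-2}$. Thus $Ee^*\le2\delta/\nu$.

If $z_\tau$ has no label, mark $\tau$ dead. If $\hat X<-3\beta$, then (10) gives $\hat g\le V-\beta+e^*$. If $\hat X>3\beta$, then $\beta\le\xi+e^*$, while $\hat g\le V+\xi$. Since $K\delta\le\beta$, the score falls by at most $e^*$ in both cases.

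If $z_\tau$ has a label, delay to the first $\tau'\in[\tau,\rho]$ at which the same label occurs and the stage coin fires. If there is no such time, mark it dead at $\rho$.

Consider an occurrence of the label that this procedure reaches, and let $u$ be the chance that a trial from it ends in an alarm. The coin fires there with probability $1-(1-u)^{\nu^2}$. Death occurs before the next occurrence with probability $u(1-u)^{\nu^2}$, which is at most $\nu^{-2}$ times the firing probability. Summing over occurrences gives $P(\text{dead})\le\nu^{-2}$.

Condition on the history up to $\tau$ and on the label draw there. The decision to stop at $\tau'$ does not use the alarm toss at $\tau'$, so

$$U(z_\tau)=E[U(z_{\tau'})1_{\rm alive}]+E[F(z_\rho)1_{\rm dead}].$$

If alive, the new score is at least $U(z_{\tau'})+\hat X_\tau-\delta/\nu-e^*$. If dead, it is at least $F(z_\rho)+\hat X_\tau-5\beta$. Also $U(z_\tau)+\hat X_\tau\ge\hat g(z_\tau)-e^*$. Altogether, the stage lowers the expected score by at most $\delta/\nu+2Ee^*+5\beta/\nu^2\le10\delta/\nu$.

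After the last stage, stop at $\tau$ if it is alive. Otherwise follow $\mathsf P_{j-1}$ from $\tau$ onward, using the independent tosses included in $\mathsf S$. This rule stops only where $\mathsf S$ fires, and by property 1 it pays at least $E\Gamma-2E\xi$. Its total loss is at most $10\delta/(K-1)+6\delta/K<\delta/4$. **Q.E.D.**

### D. Completing the Induction

**Proof of Lemma 4:** We construct level $j$ from $\mathsf S$. Put $\beta=K\delta$ and $\theta=\delta/(16\Theta)$. Let $\sigma$ be the stopping time of $\mathsf S$. Since $\sigma\le\rho_{j-1}$, (10) shows that Lemma 5 applies to it with $i=j-1$.

*The estimator $\mathsf F_j$.* Define

$$Q_0=F_{j-1}-2\beta,\qquad Q_{i+1}(z_0)=E\max\{g(z_\sigma),Q_i(z_\sigma^+)\},$$

reading the maximum as $g$ at a final position. The function $\tilde V$ is a fixed point of this recursion, and $0\le\tilde V-Q_0\le3\beta$. By induction, $\tilde V-Q_i$ lies between $0$ and $3\beta$ times the probability that the optimal restricted rule declines at least $i$ firings.

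That rule loses at most $\delta/4$, so by (9) it sees at most $2\Theta$ firings in expectation. Thus $\tilde V-Q_M\le6\beta\Theta/M\le\theta/2$ for an absolute constant $M$.

Put $\theta'=\theta/(4M+4)$, and estimate $Q_0$ with error $\theta'$ by averaging. Given an estimator of $Q_i$, let $\mathsf Y(z)$ be the maximum of its output at $z^+$ and an estimate of $g(z)$ with error $\theta'$. This $\mathsf Y$ estimates $V$ with error $O(\beta)$. Averaging $O(1)$ copies of the estimator in Lemma 5 then estimates $Q_{i+1}$ with at most $2\theta'$ additional error.

After $M$ steps we have an estimator $\mathsf F_j$ of $\tilde V$ with error at most $\theta$. This proves property 3.

*The coin $\mathsf P_j$.* At a fork, put $v=g(z)-\tilde V(z^+)$ and toss $\mathsf S$. If it fires, form an estimate $\hat v$ with error at most $2\theta$. Then fire with probability $\psi=\min\{1,4[\hat v]_+/\delta\}$, where $[y]_+=\max\{y,0\}$.

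Telescoping the Bellman equation for $\tilde V$ shows that the loss relative to $\tilde V$ is the expected sum, over the firings of $\mathsf S$ up to the stopping time, of

$$(1-\psi)[v]_++\psi[-v]_+\le\delta\psi/4+|\hat v-v|.$$

The expected sum of the terms $\psi$ is at most $1$. If $\Delta$ is the loss relative to $V$, then (9) gives

$$\Delta\le\delta/4+\delta/4+2\theta\Theta(1+\Delta/\beta).$$

Hence $\Delta\le\delta$, which is property 1.

At a fork, $\mathsf P_j$ fires with probability at most $4s([v]_++2\theta)/\delta$, and $s[v]_+=\tilde V(z)-\tilde V(z^+)$. For any stopping time $\tau$, we have $\tilde V(z_0)-E\tilde V(z_\tau)\le EA_\tau+\delta/4$. So the expected number of firings through $\tau$ is at most

$$1+\frac4\delta\Big(EA_\tau+\frac\delta4+2\theta\Theta\big(1+EA_\tau/\beta\big)\Big)\le5(1+EA_\tau/\delta).$$

Doubling gives property 2.

*The estimator $\mathsf U_j$.* Property 1 gives $EA_{\rho_j}^2\le3\delta^2$. Apply Lemma 5 with $i=j-1$, stopping time $\rho_j$, and $\mathsf Y=\mathsf F_j$. Averaging $O(1)$ copies gives property 4.

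*Cost.* All nesting depths and numbers of copies in this subsection are absolute constants, and payoffs are requested with error at least an absolute constant times $\delta$. By (9) and Lemma 6, there is an absolute constant $C_2$ such that

$$c_j\le C_2\sum_{l=1}^jK^{(4\alpha+19)l}c_{j-l}+C_2^pBK^{pj}.$$

Choose $C_0$ so that $p=C_0/\gamma$ satisfies $C_2\sum_{l\ge1}K^{(4\alpha+19-p)l}\le1/2$ for every $\gamma\in(0,1]$. Induction then gives $c_j\le2C_2^pBK^{pj}$.

Take the least $j$ with $K^{-j}\le\eta$. The estimator $\mathsf F_j$ costs at most $c_j$. By (9) and property 1, tossing $\mathsf P_j$ until it fires costs at most $2c_j$. Since $K^j\le K/\eta$, the lemma follows. **Q.E.D.**
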